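# Maximum Entropy and Its Breakdown in Cold Neural Networks: A Potential-Theoretic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide neural network can fit its target in many ways, and a small amount of training noise chooses among them. Rotskoff and Vanden-Eijnden predicted that at temperature of order $1/n$, where $n$ is the width, the choice is the distribution of maximum entropy. We determine how far the temperature can be lowered, or how many data can be fitted, before this prediction fails, and we identify what replaces it. For Gaussian units on the sphere $\mathbb S^d$ we prove a Large Deviation Principle for the positions of the units under the Gibbs measure. The rate function is the mean-field one plus $\kappa$ times the logarithm of the capacity of the occupied set. Here $\kappa$ is proportional to $N^{1+1/d}/n$, and $N$ is the number of constraints that the network resolves. If the target leaves part of parameter space unused, there is a first-order transition. Below a critical $\kappa$ maximum entropy is exact, and above it the units vacate a set of positive volume. The transition occurs although $n/N\to\infty$. We compute its location for a class of targets on the circle.

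## 1. Introduction

Neural networks are often trained with many more parameters than constraints. The loss then has a large set of minimizers, and the internal representation of the trained network depends on which of them is selected. Mean-field theory [RV, MMN, CB] treats the units as interacting particles. In this picture noise has a natural selection rule: among the distributions of particles that represent the target, it picks the one of largest entropy. Rotskoff and Vanden-Eijnden derived this rule formally at temperature $1/(\beta n)$, letting $n\to\infty$ first and quenching, $\beta\to\infty$, afterwards [RV, Appendix A].

The rigorous results closest to this rule require much higher temperatures. The relative entropy between the Gibbs measure and the mean-field product measure is bounded in [Ni, CNZ] by a multiple of the inverse temperature. This bound is already of order $n$ at fixed $\beta$. The Gibbs conditioning principle of [CG] allows a tolerance of order $n^{-1/2}$ on a constraint with values in a Hilbert space. Large deviation descriptions of Bayesian networks send the width to infinity at fixed data or fixed accuracy [PTZ, VH].

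Other theories indicate that a determinant, the Occam factor of [Ma], must eventually compete with the entropy. In the physics literature it enters when the number of data is proportional to the width [LS, Pa], and first-order transitions involving finitely many units are predicted in that setting [TF]. At fixed width and vanishing temperature, singular learning theory shows that degenerate configurations dominate [Wa, AW]. We know of no result that says where the maximum entropy regime ends.

We locate its end for radial basis function networks on the sphere, using potential theory. In particular:

1. We prove a Large Deviation Principle (LDP) that holds down to temperatures $\exp(-Cn^{1/(d+1)}\log n)$. The Occam factor contributes a single term, which depends only on the set occupied by the particles.
2. We show that this term causes a first-order transition. For a network fitting $P$ data at sufficiently low temperature, the critical width is of order $P^{1+1/d}$, far above the proportional scale.

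Capacities are known to govern the spectra of certain operators with entire kernels [FP]. Gibbs measures built from Vandermonde determinants, with one particle per polynomial, are surveyed in [Be]. In our problem the particles greatly outnumber the polynomials, and the determinant has a negative exponent.

### 1.1. Problem set-up

Inputs $x$ and positions $z$ lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, with uniform probability measure $\sigma$. For fixed $\alpha>0$ the network is
$$f^{(n)}(x)=\frac1n\sum_{i=1}^nc_i\,\hat\varphi(x,z_i),\qquad \hat\varphi(x,z)=e^{\alpha x\cdot z}.$$
Up to a constant, $\hat\varphi$ is the Gaussian unit of [RV, Sec. 5.1]. The loss is $\mathcal L=\frac12\|f-f^{(n)}\|^2_{L^2(\nu)}$. The data distribution $\nu$ is either $\sigma$, in which case we write $P=\infty$, or the empirical measure of $P$ independent uniform points $x_1,\dots,x_P$.

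Noisy gradient descent at temperature $1/(\beta n)$, regularized by the prior $\mu_0=N(0,1)\otimes\sigma$, has the invariant measure
$$\mathbb P_n\ \propto\ e^{-\beta n^2\mathcal L}\,\mu_0^{\otimes n}.\tag{1.1}$$
This is also a Bayesian posterior. We study the law of $\hat\mu^{(n)}=\frac1n\sum_i\delta_{z_i}$ under $\mathbb P_n$.

Call a nonempty compact set *admissible* if it is a union of closed spherical caps of one positive radius. Finite unions of admissible sets are admissible.

**Assumption 1.1.** The target is $f=\int\hat\varphi(\cdot,z)w(z)\,\sigma(dz)$. The function $w$ vanishes outside an admissible set $S$. On $S$ it is continuous and almost everywhere nonzero.

Suppose that a distribution of $(c,z)$ represents $f$ and has position density $\rho$. The conditional mean of $c$ must then be $w/\rho$. The least possible relative entropy with respect to $\mu_0$, attained when $c$ is conditionally $N(w/\rho,1)$, is
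$$\mathcal I_0(\rho)=\int\Big(\rho\log\rho+\frac{w^2}{2\rho}\Big)d\sigma,\tag{1.2}$$
with $0/0=0$. Maximum entropy therefore predicts $\hat\mu^{(n)}\to\rho^*\sigma$, where $\rho^*$ minimizes $\mathcal I_0$. Outside $S$ this density is a positive constant, so a fixed fraction of the units sits where the target has no use for them. We ask:

> *How far can the network be quenched, at a given width, before it stops selecting $\rho^*$, and what does it select instead?*

### 1.2. Main results and organization

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ on $\mathbb S^d$. Its dimension is $N_j\sim2j^d/d!$. The kernel $\hat\varphi$ multiplies spherical harmonics of degree $j$ by a number $s_j$ proportional to the Bessel function $I_{j+(d-1)/2}(\alpha)$. Thus $s_j$ is positive and decreasing, and $s_{j+1}/s_j\sim\alpha/(2j)$. The resolved degree and the number of resolved constraints are
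$$k=\max\{j:\ n\beta s_j^2\ge1,\ N_j\le P\},\qquad N=N_k .$$

**Assumption 1.2.** The parameters $\beta$ and $P$ depend on $n$ in such a way that
$$k\to\infty,\qquad \frac{kN}{n}\to\kappa\in[0,\infty),\qquad \log(n\beta)=O\big(n^{1/(d+1)}\log n\big).$$
If $P$ is finite, it is at most polynomial in $n$.

Three cases are of particular interest.

- The exact loss at fixed $\beta$, the regime of [RV], has $\kappa=0$.
- The exact loss has parameter $\kappa>0$ when $\log\beta\sim\frac{2}{d+1}(d!\,\kappa n/2)^{1/(d+1)}\log n$.
- If $\beta$ is large enough that $k$ is limited by the data, then $N\sim P$ and $\kappa=\lim\,(d!/2)^{1/d}P^{1+1/d}/n$.

In Sec. 2 we define the capacity $\operatorname{cap}A\in[0,1]$ of a subset of the sphere. It is a transfinite diameter, and for admissible subsets of the circle it is the logarithmic capacity. In Sec. 3 we integrate out the weights $c_i$ and relate the resulting determinant to this capacity.

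In Sec. 4 we prove that $\hat\mu^{(n)}$ satisfies an LDP at speed $n$ (Proposition 4.3). Up to an additive constant, its rate function is
$$\mathcal I_\kappa(\rho)=\int\Big(\rho\log\rho+\frac{w^2}{2\rho}\Big)d\sigma+\kappa\log\operatorname{cap}\{\rho>0\}.\tag{1.3}$$
We set $\mathcal I_\kappa=\infty$ for measures without a density and whenever $\mathcal I_0=\infty$. The two terms are comparable because confining the particles costs an entropy of order $n$ and lowers the log-determinant by an amount of order $kN$.

In Sec. 5 we minimize (1.3). If $S\ne\mathbb S^d$, there is a $\kappa_c\in(0,\infty)$ below which $\rho^*$ is the only minimizer. Above $\kappa_c$, every minimizer vanishes on a set whose volume is bounded away from zero. As $\kappa\to\infty$ the particles withdraw to $S$ (Proposition 5.1).

In Sec. 6 we solve the case of a sufficiently long arc $S$ on the circle. There the complement of $S$ empties all at once (Proposition 6.1). Sec. 7 discusses what remains open.

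## 2. Functional formulation of the selection problem

Let $Y_j(z)\in\mathbb R^{N_j}$ list the real orthonormal spherical harmonics of degree at most $j$, so that $|Y_j(z)|^2=N_j$. We use this basis to identify $\mathcal P_j$ with $\mathbb R^{N_j}$, and write $\|p\|$ for the $L^2(\sigma)$ norm. For a measure $m$, the matrix
$$G_j(m)=\int Y_jY_j^T\,dm$$
represents the form $p\mapsto\int p^2dm$. When a set $A$ appears in place of a measure, it stands for $\sigma|_A$. Constants may depend on objects that have been fixed, but never on $n$ or on a degree.

The inequality $-\log x\le(1-x)(1-\log x)$ on $(0,1]$ gives
$$-\log\det G\le(1-\log\lambda)\operatorname{tr}(I-G)\qquad\text{if }\ \lambda I\preceq G\preceq I,\ \lambda>0 .\tag{2.1}$$

### 2.1. Polynomial inequalities

**Lemma 2.1.** *There are $C,\theta_0>0$, depending only on $d$, such that the following hold for all $j\ge1$ and $p\in\mathcal P_j$.*

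*(i) If $B$ is a cap of radius $r\le1$, $A\subset B$, and $\sigma(B\setminus A)\le\theta\sigma(B)$ with $\theta\le\theta_0$, then*
$$\sup_B|p|\le\exp\big(Cj(r^2+\theta^{1/(2d)})\big)\sup_A|p| .$$

*(ii) If $\sigma(A)>0$, then $\|p\|_\infty\le(C/\sigma(A))^{2j}\sup_A|p|$.*

*(iii) If $E$ is admissible, then $\sup_Ep^2\le C_Ej^{3d}\int_Ep^2d\sigma$ and $G_j(E)\succeq e^{-C_Ej}I$.*

*(iv) If $E$ is admissible and $\epsilon>0$, there is $v>0$, independent of $j$, such that $G_j(E)\preceq v^{-1}e^{2\epsilon j}G_j(A)$ whenever $\sigma(E\setminus A)\le v$.*

*Proof.* The Remez inequality of [BG] applies to a polynomial $q$ of degree at most $m$ and a subset $A$ of a convex body $V\subset\mathbb R^d$. It gives
$$\sup_V|q|\le\Big(\frac{1+x}{1-x}\Big)^m\sup_A|q|,\qquad x=\Big(1-\frac{|A|}{|V|}\Big)^{1/(2d)}.$$
In stereographic coordinates $z=(2y,1-|y|^2)/(1+|y|^2)$, the function
$$q(y)=(1+|y|^2)^jp(z(y))\tag{2.2}$$
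is a polynomial of degree at most $2j$. On bounded sets $\sigma$ is comparable to Lebesgue measure. Centering the coordinates on $B$ gives (i).

For (ii), fix three disjoint caps. One of them misses a given maximum point of $|p|$ and contains at most half of $A$. Project from its center, take $V$ to be the image of its complement, and use $1-x\ge|A\cap V|/(2d|V|)$.

For (iii), cover $E$ by caps $B\subset E$ of radius comparable to $j^{-1/2}$, and put $\theta=\theta_0j^{-2d}$. By Markov's inequality, (i) applies to the part of $B$ where $p^2\le(\theta\sigma(B))^{-1}\int_Bp^2d\sigma$. This gives the first bound. The second follows from it and (ii).

For (iv), choose $r$ and $\theta$ so that the exponent in (i) is at most $\epsilon j$ and $E$ is a union of caps $B$ of radius $r$. Put $v=\theta\sigma(B)/2$. The part of $B\cap A$ where $p^2\le v^{-1}\int_Ap^2d\sigma$ misses at most measure $2v$ of $B$. Hence $\sup_Ep^2\le v^{-1}e^{2\epsilon j}\int_Ap^2d\sigma$. ∎

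### 2.2. Capacity

For admissible $E$ define
$$\log\operatorname{cap}E=\lim_{j\to\infty}\frac{\log\det G_j(E)}{2jN_j}.\tag{2.3}$$
The limit exists by [BB, Theorem A]. That theorem concerns a big line bundle $L$ and two Bernstein–Markov measures on non-pluripolar compact sets. It states that the logarithm of the ratio of their Gram determinants on the sections of $jL$, divided by $j$ times the number of sections, converges. We apply it to $\mathcal O(1)$ on the smooth projective quadric whose real locus is $\mathbb S^d$, with the measures $\sigma|_E$ and $\sigma$. The sections are $\mathcal P_j\otimes\mathbb C$, and Lemma 2.1(iii) gives the Bernstein–Markov property.

The capacity is monotone, and $0<\operatorname{cap}E\le\operatorname{cap}\mathbb S^d=1$ by Lemma 2.1(iii). For $d=1$, $\det G_j(E)$ is a Toeplitz determinant and (2.3) is the classical formula for the logarithmic capacity [ST].

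For a Borel set $A$ put
$$\operatorname{cap}A=\lim_{\epsilon\downarrow0}\ \inf\{\operatorname{cap}E:\ E\text{ admissible},\ \sigma(A\setminus E)\le\epsilon\}.\tag{2.4}$$
This ignores null sets, in the spirit of Ullman's minimal carrier capacity [ST].

Suppose $A\supset S$, and take admissible sets $E_m$ with $\sigma(A\setminus E_m)\to0$ and $\operatorname{cap}E_m\to\operatorname{cap}A$. For large $m$, Lemma 2.1(iv) gives $G_j(E_m\cup S)\preceq(1+v^{-1}e^{2\epsilon j})G_j(E_m)$, so $\operatorname{cap}(E_m\cup S)\le e^\epsilon\operatorname{cap}E_m$. We may therefore choose the sets so that
$$E_m\supset S,\qquad\sigma(A\setminus E_m)\to0,\qquad\operatorname{cap}E_m\to\operatorname{cap}A.\tag{2.5}$$
The same argument, with $A$ and $S$ both replaced by an admissible set, shows that (2.4) extends (2.3).

## 3. Equilibrium of the particle positions

### 3.1. Integrating out the weights

The integral of (1.1) over $c\in\mathbb R^n$ is Gaussian. With $\varphi_i=\hat\varphi(\cdot,z_i)\in L^2(\nu)$, it equals
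$$\det\Big(I+\beta\sum_i\varphi_i\otimes\varphi_i\Big)^{-1/2}e^{-R/2},\qquad R=\min_c\Big\{|c|^2+\beta\Big\|\sum_ic_i\varphi_i-nf\Big\|^2_{L^2(\nu)}\Big\}.$$

Let $\Gamma$ multiply harmonics of degree $j$ by $s_j$. The truncated unit $Y_j(x)^T\Gamma Y_j(z)$ differs from $\hat\varphi(x,z)$ by at most
$$\tau_j=\sum_{i>j}s_iN_i\le Cs_jN_j .$$
Since $\log s_j\sim-j\log j$, we can fix $K=\lceil A_0n^{1/(d+1)}\rceil$ with $A_0$ so large that $K\ge2k$ and $n^2\beta\tau_K\le1$ for large $n$. Note that $KN_K\le C_0n$ for a constant $C_0$. Define
$$W=n\beta\,\Gamma G_K(\nu)\Gamma,\qquad D(m)=\det\big(I+WG_K(m)\big),\qquad\Delta(m)=\frac1{2n}\log\frac{D(m)}{D(\sigma)}.$$

Truncating the unit at degree $K$ turns the Gaussian determinant into $D(\hat\mu^{(n)})$. It changes the operator by $O(n\beta\tau_K)$ in trace norm, and $\log\det(I+\cdot)$ is 1-Lipschitz in that norm on positive operators. The positions therefore have a density with respect to $\sigma^{\otimes n}$ proportional to
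$$\exp\big(-n\Delta(\hat\mu^{(n)})-R/2+O(1/n)\big).\tag{3.1}$$
Since $D(m)=\det(I+W^{1/2}G_K(m)W^{1/2})$, we also have, for $a\ge1$,
$$G_K(m)\preceq aG_K(m')\quad\Longrightarrow\quad\Delta(m)\le\Delta(m')+\frac{N_K\log a}{2n}.\tag{3.2}$$

### 3.2. Conditions on the data

Put $\ell=\lfloor k^{1/3}\rfloor$. For finite $P$ we use two properties of the data.

- **(D1)** $G_{2\ell}(\nu)\succeq\frac14I$.
- **(D2)** All but at most $N/\log k$ of the vectors $Y_k(x_1),\dots,Y_k(x_N)\in\mathbb R^N$ are at distance at least $e^{-k\sqrt{\log k}}$ from the span of the other $N-1$.

Both hold with probability tending to one. For (D1), the mean square Frobenius norm of $G_{2\ell}(\nu)-I$ is at most $N_{2\ell}^2/P\le N_{2\ell}^2/N_k\to0$.

For (D2), condition on all points except $x_i$, and choose $q\in\mathcal P_k$ with $\|q\|=1$ orthogonal to the other $N-1$ vectors. The distance in question is at least $|q(x_i)|$. Lemma 2.1(ii) gives $\sigma\{|q|\le e^{-tk}\}\le Ce^{-t/2}$. Take $t=\sqrt{\log k}$ and apply Markov's inequality to the number of exceptional indices.

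From now on we fix any sequence of data sets satisfying (D1) and (D2). For $P=\infty$, (D1) is trivial and (D2) is not needed.

### 3.3. The cost of fitting the target

For $\chi\in L^2(\nu)$ let $g_\chi=\int\chi(x)\hat\varphi(x,\cdot)\,\nu(dx)$. Given $c$, put $r=\sum_ic_i\varphi_i-nf$. Then
$$2n\int g_\chi w\,d\sigma=2\sum_ic_ig_\chi(z_i)-2\langle\chi,r\rangle\le|c|^2+\sum_ig_\chi(z_i)^2+\beta\|r\|_{L^2(\nu)}^2+\beta^{-1}\|\chi\|_{L^2(\nu)}^2 .$$

Let $g$ be a function whose supremum norm and Lipschitz constant are at most $L$, with $L\ge1$. Jackson's theorem [DX] gives $p\in\mathcal P_\ell$ with $\|g-p\|_\infty\le CL/\ell$. Take $\chi=G_{2\ell}(\nu)^{-1}\Gamma^{-1}p\in\mathcal P_{2\ell}$. By (D1),
$$\|\chi\|_{L^2(\nu)}\le2\|p\|/s_\ell,\qquad\|g_\chi-p\|_\infty\le2\|p\|\tau_{2\ell}/s_\ell .$$
For large $n$, both $\tau_{2\ell}/s_\ell$ and $s_k/s_\ell$ are at most $1/\ell$. Also $(n\beta)^{-1}\le s_k^2$. Minimizing over $c$, we obtain for every configuration
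$$\frac Rn\ge2\int gw\,d\sigma-\int g^2d\hat\mu^{(n)}-\frac{CL^2}\ell.\tag{3.3}$$

### 3.4. From the determinant to the capacity

Let $E$ be admissible. Put $\Pi=W(I+W)^{-1}$ and $F=(I-G_K(E))^{1/2}$, and let $\Pi_k$ be the orthogonal projection of $\mathcal P_K$ onto $\mathcal P_k$. Then
$$\frac{D(E)}{D(\sigma)}=\det(I-F\Pi F),\qquad\det G_k(E)=\det(I-F\Pi_kF).\tag{3.4}$$
Both matrices on the right lie between $G_K(E)\succeq e^{-C_EK}I$ and $I$.

By the definition of $k$, either $P<N_{k+1}$ or $n\beta s_{k+1}^2<1$. In the first case $\Pi$ has rank less than $N_{k+1}$. In the second, $\Pi\preceq I$ and $\Pi\preceq W$ give $\operatorname{tr}\Pi\le N+n\beta\sum_{j>k}s_j^2N_j$. In both cases $\operatorname{tr}\Pi\le CN$.

Apply (2.1) to $I-\Pi=(I+W)^{-1}$, using $\|W\|\le Cn\beta$. This gives $\log D(\sigma)\le CNK\log n$. Since $D\ge1$,
$$-\Delta(m)\le C\,\frac{NK}n\log n\qquad\text{for every }m.\tag{3.5}$$
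Applying (2.1) to $I-F\Pi F$ gives $0\le-\Delta(E)\le CNK/n$. If $\kappa=0$, this tends to zero.

Now let $\kappa>0$, so that $K\le Ck$. Call a quantity *negligible* if it is $O(e^{-Lk})$ for every $L$. Fix $\epsilon\in(0,\frac12)$ and put $k_\pm=\lfloor(1\pm\epsilon)k\rfloor$. We claim the following, with $C$ independent of $\epsilon$.

(a) All but $(1+C\epsilon)N$ eigenvalues of $\Pi$ are negligible.

(b) The quadratic form of $I-\Pi$ is negligible on the unit sphere of a subspace $U\subset\mathcal P_k$ of dimension at least $(1-C\epsilon)N$.

If $P<N_{k+1}$, (a) follows from the rank. Otherwise, for $p\perp\mathcal P_{k_+}$,
$$\langle p,\Pi p\rangle\le n\beta\|\Gamma p\|_\infty^2\le(\tau_{k_+}/s_{k+1})^2\|p\|^2,$$
and (a) follows from the min-max principle.

For (b) with $P=\infty$, take $U=\mathcal P_{k_-}$, on which $I-\Pi$ is at most $(s_k/s_{k_-})^2$. For finite $P$ we use
$$\langle p,(I-\Pi)p\rangle\le\|p-g_\chi\|^2+(n\beta)^{-1}\|\chi\|^2_{L^2(\nu)}\qquad\text{for all }\chi .\tag{3.6}$$
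Indeed, if $g_\chi$ is replaced by its projection onto $\mathcal P_K$, the minimum of the right side over $\chi$ equals the left side.

Consider the vectors $u=\sum_ia_iY_k(x_i)$ that lie in $\mathcal P_{k_-}$, where the sum runs over the nonexceptional indices in (D2). They form a space of dimension at least $N_{k_-}-N/\log k$, and they satisfy $|a_i|\le e^{k\sqrt{\log k}}\|u\|$. Let $U$ be the image of this space under $\Gamma$.

For $p=\Gamma u$, set $\chi(x_i)=Pa_i$ at these indices and $\chi=0$ at the other data. Then $\|p-g_\chi\|\le\tau_k\sum|a_i|$ and $\|\chi\|^2_{L^2(\nu)}=P|a|^2$, while $\|p\|\ge s_{k_-}\|u\|$. So (3.6) is at most
$$n^Ce^{2k\sqrt{\log k}}(s_k/s_{k_-})^2\|p\|^2 .$$
Since $s_k/s_{k_-}\le(C/k)^{\epsilon k}$, this proves (b).

By (b), $(I-\Pi)\Pi_U$ has negligible norm, where $\Pi_U$ is the orthogonal projection onto $U$. Hence, up to a negligible error, $\Pi$ is the direct sum of $\Pi_U$ and its own compression to $U^\perp$. By (a) and Weyl's inequalities, all but $C\epsilon N$ eigenvalues of that compression are negligible. Thus $\Pi-\Pi_k$ is the sum of a symmetric matrix of rank at most $C\epsilon N$ and a negligible one.

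The same is then true of the difference of the two matrices in (3.4). Their eigenvalues lie in $[e^{-C_EK},1]$. By Weyl's inequalities, their log-determinants differ by at most $C\epsilon N\cdot C_EK+N_K$. Divide by $2n$, use (2.3), and let $\epsilon\to0$. We have proved:

**Proposition 3.1 (Asymptotics of the Occam factor).** *For every admissible $E$, $\Delta(E)\to\kappa\log\operatorname{cap}E$ as $n\to\infty$.*

## 4. Large Deviation Principle (LDP)

For a set $\mathcal A$ of configurations, put
$$\mathcal Z_n(\mathcal A)=\int_{\mathcal A}e^{-n\Delta(\hat\mu^{(n)})-R/2}\,d\sigma^{\otimes n}.$$
A set $\mathcal U$ of probability measures also denotes the event $\{\hat\mu^{(n)}\in\mathcal U\}$.

Proposition 3.1 cannot be inserted directly into Sanov's theorem. Particles can approximate a density weakly while lying on the zero set of a polynomial of high degree, and (3.1) rewards them for doing so. We first show that such configurations are too rare to matter.

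### 4.1. Sampling polynomials at the particles

Let $B$ be a cap of radius at most 1, with stereographic coordinates centered on it. A *cell* is a half-open cube of the grid $\delta\mathbb Z^d$ that lies inside $B$. A measure $m$ is *$(\delta,\eta,\theta)$-spread in $B$* if the cells $Q$ with $m(Q)\ge\eta\sigma(Q)$ have total $\sigma$-measure at least $(1-\theta)\sigma(B)$. Define
$$X_B=\frac1K\log\sup_{p\in\mathcal P_K\setminus\{0\}}\frac{\sup_B|p|}{\max_{z_i\in B}|p(z_i)|}\in[0,\infty].$$
If $E$ is a finite union of such caps and $X$ is the largest of their $X_B$, then $G_K(E)\preceq ne^{2KX}G_K(\hat\mu^{(n)})$. By (3.2) and Proposition 3.1,
$$\Delta(\hat\mu^{(n)})\ge\kappa\log\operatorname{cap}E-C_0X-o(1),\tag{4.1}$$
uniformly in the configuration.

**Lemma 4.1.** *For every $\epsilon>0$ there are $r_0,\theta>0$ with the following property. For each cap $B$ of radius at most $r_0$ and each $L>0$, there is $\delta_0>0$ such that, for large $n$,*
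$$\sigma^{\otimes n}\big(\hat\mu^{(n)}\text{ is }(\delta,\eta,\theta)\text{-spread in }B,\ X_B>t\big)\le e^{-Ltn}$$
*for all $0<\eta\le1$, $0<\delta\le\delta_0\eta^2$ and $t\ge3\epsilon$.*

*Proof.* Choose $r_0\le1$ and $\theta\le\theta_0/3$ so that $C(r_0^2+(3\theta)^{1/(2d)})<\epsilon$ in Lemma 2.1(i). Fix $p\in\mathcal P_K$ with $\sup_B|p|=1$. By that lemma,
$$\sigma\{z\in B:|p(z)|>e^{-\epsilon K}\}>3\theta\sigma(B).\tag{4.2}$$
Let $q$ be the polynomial (2.2) with $j=K$.

*Step 1: $q$ grows slowly near most real points.* Put $\varrho=2e\sqrt d\,\delta$. For $0\le i\le d$, let $u_i(y)$ be the maximum of $\frac1{2K}\log|q(y+h)|$ over $h\in\mathbb C^i\times\{0\}$ with $|h|_\infty\le\varrho$.

As a function of the complex variable $y_i$, $u_{i-1}$ is subharmonic and at most $\log^+|y_i|+O(1)$. Unless it is identically $-\infty$, which happens on a null set of lines, its increments are those of the logarithmic potential of its Riesz measure $\lambda$. This measure has mass at most 1. Hence
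$$u_i(y)-u_{i-1}(y)\le\int\log\Big(1+\frac\varrho{|y_i-a|}\Big)\lambda(da).$$
The integral of the right side over $y_i\in[-1,1]$ is at most $C\varrho\log(1/\varrho)$. So $\omega=u_d-u_0\ge0$ satisfies $\int_{[-1,1]^d}\omega\,dy\le C\delta\log(1/\delta)$. If $\delta_0$ is small, the set $\{\omega>\sqrt\delta\}$ therefore occupies at most a fraction $\theta$ of $B$.

Call a cell *good* if it contains a point $y$ at which $\omega\le\sqrt\delta$ and $|p|>e^{-\epsilon K}$. If $\hat\mu^{(n)}$ is spread, (4.2) shows that the good cells with $\hat\mu^{(n)}(Q)\ge\eta\sigma(Q)$ have total measure at least $\theta\sigma(B)$. The good cells then contain at least $\eta\theta\sigma(B)n$ particles.

*Step 2: $p$ is rarely small on a good cell.* We use Cartan's estimate [Le, Ch. I, Theorem 11]. Let $\phi$ be holomorphic on $|\zeta|\le2er$, with $\phi(0)=1$ and $|\phi|\le M$, and let $0<\gamma\le1$. Then $\log|\phi|\ge-\log(6e^3/\gamma)\log M$ on $|\zeta|\le r$, outside discs whose radii sum to at most $\gamma r$.

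Apply this to $\phi(\zeta)=q(y+\zeta v)/q(y)$ for each real unit vector $v$, with $r=\sqrt d\,\delta$ and $\log M=2K\sqrt\delta$. Integrating in polar coordinates, we find that $|q|<e^{-tK/2}|q(y)|$ on at most a fraction $Ce^{-t/(4\sqrt\delta)}$ of the cell.

On a cell the factor $(1+|y|^2)^K$ varies by at most $e^{CK\delta}$. Since $t\ge3\epsilon$, the inequality $|p|\le2e^{-tK}$ implies $|q|<e^{-tK/2}|q(y)|$ when $\delta_0$ is small and $n$ is large. Thus the points of good cells where $|p|\le2e^{-tK}$ form a set of measure at most $e^{-t/(8\sqrt\delta)}$. This set does not depend on the particles. Summing over which particles fall in it gives
$$\sigma^{\otimes n}\Big(\text{spread},\ \max_{z_i\in B}|p(z_i)|\le2e^{-tK}\Big)\le2^n\exp\Big(-\frac{\theta\sigma(B)\,tn}{8\sqrt{\delta_0}}\Big).\tag{4.3}$$

*Step 3: union bound.* The unit sphere of $\mathcal P_K$ for the norm $\sup_B|\cdot|$ has an $e^{-tK}$-net with at most $(3e^{tK})^{N_K}\le e^{2C_0tn}$ elements. If the configuration is spread and $X_B>t$, the event in (4.3) occurs for an element of the net. Taking $\delta_0$ small completes the proof. ∎

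### 4.2. Ruling out collapse

The determinant would be very small if all the particles gathered near one point. The need to fit the target prevents this.

**Lemma 4.2.** *There is $C_1$ such that, for large $n$ and every $\mathcal A$,*
$$\mathcal Z_n(\mathcal A)^2\le e^{C_1n}\int_{\mathcal A}e^{-R/2}d\sigma^{\otimes n}.$$

*Proof.* By the Cauchy–Schwarz inequality it suffices to show that
$$\int e^{-2n\Delta(\hat\mu^{(n)})-R/2}d\sigma^{\otimes n}\le e^{C_1n}.$$
If $k\le\sqrt K$, the right side of (3.5) is bounded and we are done. Otherwise $\ell$ is at least a positive power of $n$. By (3.5), the integrand is at most 1 wherever $R\ge C_2n\log n$, for a suitable $C_2$.

Take $\epsilon=1$ in Lemma 4.1. Fix a cap $B\subset S$ of radius at most $r_0$ on which $w$ has constant sign and is bounded away from zero. Put $\eta=(\log n)^{-2}$ and $\delta=(\log n)^{-5}$.

Suppose $\hat\mu^{(n)}$ is not spread in $B$. The cells cover $B$ up to measure $O(\delta)$, so those with $\hat\mu^{(n)}(Q)<\eta\sigma(Q)$ have total measure at least $\theta\sigma(B)/2$. Place on each of them a tent function of height one, with the sign of $w$, and call the sum $\phi$. Then $\phi$ has Lipschitz constant $O(1/\delta)$, and
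$$\int\phi w\,d\sigma\ge c,\qquad\int\phi^2d\hat\mu^{(n)}\le\eta$$
for a constant $c>0$. Taking $g=c\phi/\eta$ in (3.3) gives $R/n\ge c^2(\log n)^2-o(1)$.

Every configuration with $R<C_2n\log n$ is therefore spread. By (4.1) the integrand is at most $e^{Cn+2C_0nX_B}$. Lemma 4.1 with $L=2C_0+1$ bounds the integral of this over spread configurations by $e^{C'n}$. ∎

### 4.3. Upper bound

The supremum of $2\int gw\,d\sigma-\int g^2\rho\,d\sigma$ over Lipschitz $g$ is $\int w^2/\rho\,d\sigma$. Hence, by Sanov's theorem [DZ] and (3.3), every probability measure $m$ has, for each $a<\mathcal I_0(m)$, a weak neighborhood $\mathcal U$ with
$$\int_{\mathcal U}e^{-R/2}d\sigma^{\otimes n}\le e^{-an}\qquad\text{for large }n.\tag{4.4}$$
We show that
$$\inf_{\mathcal U\ni m}\ \limsup_{n\to\infty}\frac1n\log\mathcal Z_n(\mathcal U)\le-\mathcal I_\kappa(m).\tag{4.5}$$
If $\mathcal I_0(m)=\infty$, this follows from (4.4) and Lemma 4.2.

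Otherwise write $m=\rho\sigma$ and $A=\{\rho>0\}$. Fix $\epsilon>0$ and take $r_0,\theta$ from Lemma 4.1. By Lebesgue's density theorem, there are finitely many caps of radius at most $r_0$, in each of which $A$ has relative measure greater than $1-\theta$, whose union $E$ satisfies $\sigma(A\setminus E)\le\epsilon$. For some $\eta\in(0,1]$, the set $\{\rho>2\eta\}$ also has relative measure greater than $1-\theta$ in each cap.

As $\delta\to0$, the cell averages of $\rho$ converge to $\rho$ in $L^1$. So for every small $\delta$, the cells with $m(Q)>\eta\sigma(Q)$ fill more than a fraction $1-\theta$ of each cap. All measures in a weak neighborhood $\mathcal U$ of $m$ are then spread in each cap. We shrink $\mathcal U$ so that (4.4) holds with $a=\mathcal I_0(\rho)-\epsilon$.

By Lemmas 4.1 and 4.2, the part of $\mathcal U$ where $X>3\epsilon$ contributes at most $Ce^{(C_1-3L\epsilon)n/2}$ to $\mathcal Z_n$. Here $L$ can be made arbitrarily large by decreasing $\delta$. On the rest of $\mathcal U$ we use (4.1) and (4.4), and obtain
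$$\limsup_{n\to\infty}\frac1n\log\mathcal Z_n(\mathcal U)\le-\mathcal I_0(\rho)-\kappa\log\operatorname{cap}E+(1+3C_0)\epsilon .$$
Letting $\epsilon\to0$ and using (2.4) gives (4.5).

### 4.4. Lower bound

Let $\mathcal I_0(\rho)<\infty$, and let $\mathcal U$ be an open neighborhood of $\rho\sigma$. We show that
$$\liminf_{n\to\infty}\frac1n\log\mathcal Z_n(\mathcal U)\ge-\mathcal I_\kappa(\rho).\tag{4.6}$$

The set $A=\{\rho>0\}$ contains $S$ up to a null set. Take $E_m$ as in (2.5), and let $\rho_m$ be the normalization of $\mathbf 1_{E_m}\min(\max(\rho,1/m),m)$. Dominated convergence gives $\rho_m\to\rho$ in $L^1$ and $\mathcal I_0(\rho_m)\to\mathcal I_0(\rho)$. Hence $\mathcal I_\kappa(\rho_m)\to\mathcal I_\kappa(\rho)$. We may thus assume that $\rho$ is bounded above and away from zero on an admissible set $E\supset S$, and vanishes elsewhere.

Independent samples from $\rho$ may be too sparse near the boundary of $E$. We borrow the remedy of sampling from the Christoffel density [CM]. Let $v(z)$ list an orthonormal basis of $\mathcal P_K$ in $L^2(\rho\sigma)$, and put $\psi=|v|^2/N_K$. Then $\int\psi\rho\,d\sigma=1$, and $\psi\le CK^{3d}$ on $E$ by Lemma 2.1(iii). Draw the particles independently from the density
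$$h\rho,\qquad h=1-\zeta+\zeta\psi,\qquad\zeta=K^{-1/2}.$$
By convexity, its relative entropy with respect to $\sigma$ is at most $\int\rho\log\rho\,d\sigma+C\zeta\log K$. Also $\hat\mu^{(n)}\in\mathcal U$ with probability tending to one.

The matrices $v(z_i)v(z_i)^T/h(z_i)$ are independent and positive semidefinite, with mean $I$ and norm at most $N_K/\zeta$. Fix $\epsilon\in(0,\frac12)$. By the matrix Chernoff inequality [Tr], their sum has an eigenvalue below $(1-\epsilon)n$ with probability at most
$$N_K\exp\big(-\epsilon^2n\zeta/(2N_K)\big)\to0 .$$
So, with probability tending to one,
$$\sum_ip(z_i)^2\ge(1-2\epsilon)\,n\int p^2\rho\,d\sigma\qquad\text{for all }p\in\mathcal P_K .$$

On this event the Cauchy–Schwarz inequality gives
$$\Big(n\int pw\,d\sigma\Big)^2\le M\sum_ip(z_i)^2,\qquad M=\frac n{1-2\epsilon}\int\frac{w^2}\rho\,d\sigma .$$
Hence there is $c\in\mathbb R^n$ with $|c|^2\le M$ and $\sum_ic_ip(z_i)=n\int pw\,d\sigma$ for all $p\in\mathcal P_K$. For these weights $|\sum_ic_i\varphi_i-nf|\le Cn\tau_K$ everywhere, so $R\le M+o(1)$.

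All particles lie in $E$, so Lemma 2.1(iii) gives $G_K(\hat\mu^{(n)})\preceq CK^{3d}G_K(E)$. By (3.2) and Proposition 3.1,
$$\Delta(\hat\mu^{(n)})\le\kappa\log\operatorname{cap}E+o(1).$$

Let $\mathcal A$ be the event on which all these properties hold, and let $\mathbb Q$ be the sampling law. The entropy inequality reads
$$-\mathbb Q(\mathcal A)\log\sigma^{\otimes n}(\mathcal A)\le H(\mathbb Q\,|\,\sigma^{\otimes n})+\log2 .$$
Since $\mathbb Q(\mathcal A)\to1$, it gives $\sigma^{\otimes n}(\mathcal A)\ge\exp(-n\int\rho\log\rho\,d\sigma-o(n))$. Combining the three bounds and letting $\epsilon\to0$ proves (4.6).

Together, (4.5) and (4.6) express $\mathcal I_\kappa(m)$ as a supremum over open neighborhoods of $m$, so $\mathcal I_\kappa$ is lower semicontinuous. The space of probability measures on $\mathbb S^d$ is compact, and a finite covering extends (4.5) to closed sets. Normalizing (3.1), we arrive at the main result.

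**Proposition 4.3 (LDP).** *Let Assumptions 1.1 and 1.2 hold. If $P<\infty$, let the data satisfy (D1) and (D2), as they do with probability tending to one. Then under $\mathbb P_n$ the measure $\hat\mu^{(n)}$ satisfies an LDP in the weak topology, with speed $n$ and good rate function $\mathcal I_\kappa-\min\mathcal I_\kappa$. In particular, it lies in any given neighborhood of the set of minimizers of (1.3) with probability at least $1-e^{-cn}$, for some $c>0$ and all large $n$.*

## 5. The selected distribution: a first-order transition

### 5.1. Reduction to a problem about sets

Let $a_S=\sigma(S)$, and let $A\supset S$ have measure $a$. For $b>0$, let $r_b(z)$ be the unique positive solution of
$$r\,e^{-w(z)^2/(2r^2)}=b .$$
It minimizes the strictly convex function $r\log r+w^2/(2r)-(1+\log b)r$, and it equals $b$ outside $S$. Therefore the unique minimizer of $\mathcal I_0$ among densities vanishing outside $A$ is
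$$\rho_A=r_{b(a)}\mathbf 1_A,\qquad\text{where}\quad\int_Sr_{b(a)}\,d\sigma+(a-a_S)\,b(a)=1.\tag{5.1}$$
The function $b(a)$ is positive, continuous and decreasing, and $\rho^*=\rho_{\mathbb S^d}$.

The value $J(a)=\mathcal I_0(\rho_A)$ depends only on $a$. By Lagrange duality it is a maximum, over $b$, of affine functions of $a$ with slope $-b$. The maximum is attained at $b(a)$, so $J'(a)=-b(a)$.

Since $\rho_A>0$ on $A$, the minimizers of $\mathcal I_\kappa$ are exactly the densities $\rho_A$ for which $A\supset S$ minimizes
$$J(\sigma(A))+\kappa\log\operatorname{cap}A.\tag{5.2}$$
If $S=\mathbb S^d$, the minimizer is $\rho^*$ for every $\kappa$. From now on we assume $S\ne\mathbb S^d$.

### 5.2. Two estimates on the capacity

*Small holes.* Fix $\epsilon>0$. By Lemma 2.1(iv) for the whole sphere, there is $v_\epsilon>0$ such that $G_j(E)\succeq v_\epsilon e^{-2\epsilon j}I$ whenever $1-\sigma(E)\le v_\epsilon$. Moreover $\operatorname{tr}(I-G_j(E))=N_j(1-\sigma(E))$. Applying (2.1), and passing to Borel sets by (2.4), gives
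$$-\log\operatorname{cap}A\le\epsilon\,(1-\sigma(A))\qquad\text{if }\ 1-\sigma(A)<v_\epsilon.\tag{5.3}$$

*Points far from $S$.* Let $E\supset S$ be admissible, and put $m_t=\sigma|_S+e^{-t}\sigma|_{E\setminus S}$. Differentiating $\log\det G_{2l}(m_t)$ in $t$ gives
$$\log\frac{\det G_{2l}(E)}{\det G_{2l}(S)}=\int_0^\infty\!\!\int_{E\setminus S}\ \sup_{p\in\mathcal P_{2l}}\frac{e^{-t}p(z)^2}{\int p^2dm_t}\ \sigma(dz)\,dt .$$
For $z$ at geodesic distance $r$ from $S$, take
$$p(x)=Y_l(x)\cdot Y_l(z)\,\Big(\frac{1+x\cdot z}2\Big)^l .$$
Then $p(z)=N_l$. Since $\cos^{4l}(r/2)\le e^{-lr^2/2}$, we also have $\int p^2dm_t\le N_l(e^{-lr^2/2}+e^{-t})$. The integrand is thus at least $N_l/2$ for $t\le lr^2/2$. Divide by $4lN_{2l}$, let $l\to\infty$, and use (2.5). For every $A\supset S$ we get
$$\log\frac{\operatorname{cap}A}{\operatorname{cap}S}\ge2^{-d-4}\int_A\operatorname{dist}(z,S)^2\,\sigma(dz).\tag{5.4}$$
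Taking $A=\mathbb S^d$ shows that $\operatorname{cap}S<1$.

### 5.3. The critical point

Define
$$\kappa_c=\inf\Big\{\frac{J(\sigma(A))-J(1)}{-\log\operatorname{cap}A}:\ A\supset S,\ \operatorname{cap}A<1\Big\}.\tag{5.5}$$
This is finite because $A=S$ is allowed. The numerator is at least $b(1)(1-\sigma(A))$. The denominator is at most $C(1-\sigma(A))$, by (5.3) and $\operatorname{cap}A\ge\operatorname{cap}S>0$. Hence $\kappa_c>0$.

For $\kappa<\kappa_c$, the whole sphere is the only minimizer of (5.2) up to null sets. For $\kappa>\kappa_c$, the minimum is strictly less than $J(1)$.

Let $v_c=v_\epsilon$ with $\epsilon=b(1)/(2\kappa_c)$. If $\kappa\le2\kappa_c$ and $1-\sigma(A)<v_c$, then (5.3) shows that (5.2) is at least $J(1)$. So for $\kappa_c<\kappa\le2\kappa_c$, every minimizer has $\sigma(A)\le1-v_c$.

This bound persists for larger $\kappa$. Suppose $A$ and $A'$ minimize at $\kappa<\kappa'$. Adding the two minimality inequalities gives $\operatorname{cap}A'\le\operatorname{cap}A$. The minimality of $A$ then gives $J(\sigma(A))\le J(\sigma(A'))$, that is, $\sigma(A')\le\sigma(A)$.

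Finally, comparing a minimizer $A$ with $S$ and using (5.4) gives
$$\int_A\operatorname{dist}(z,S)^2\,\sigma(dz)\le\frac{2^{d+4}\big(J(a_S)-J(1)\big)}\kappa .$$
Since $S$ is closed, $\sigma(A\setminus S)\to0$ as $\kappa\to\infty$. By (5.1), $\rho_A\to\rho_S$ in $L^1$. We collect these conclusions.

**Proposition 5.1 (First-order transition).** *Let $S\ne\mathbb S^d$. The number $\kappa_c$ in (5.5) is positive and finite, and there is $v_c>0$ such that the following hold in the setting of Proposition 4.3.*

1. *If $\kappa<\kappa_c$, then $\hat\mu^{(n)}$ converges in probability to the maximum entropy distribution $\rho^*\sigma$.*
2. *If $\kappa>\kappa_c$, every minimizer of $\mathcal I_\kappa$ vanishes on a set of measure at least $v_c$. In particular, some neighborhood of $\rho^*\sigma$ has exponentially small probability.*
3. *As $\kappa\to\infty$, the minimizers converge in $L^1$ to $\rho_S$, which vanishes outside $S$.*

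## 6. Illustrative example: a target carried by an arc

Let $d=1$ and let $S$ be a proper arc. By a theorem of Beurling [Ah, Ch. 2], a compact subset of the circle of measure $a$ has capacity at least $\sin(\pi a/2)$, with equality for arcs. The inequality passes to (2.4). There are arcs containing $S$ of every measure $a\in[a_S,1]$, so the measure of an optimal set minimizes
$$\Psi(a)=J(a)+\kappa\log\sin\frac{\pi a}2,\qquad\Psi'(a)=\cot\frac{\pi a}2\,\Big(\frac{\kappa\pi}2-b(a)\tan\frac{\pi a}2\Big).$$

With $u=w/r_b$, implicit differentiation gives
$$\partial_br_b=\frac{e^{u^2/2}}{1+u^2}\ge\frac{\sqrt e}2 .$$
Differentiating (5.1) then gives $-b'/b\le2/(\sqrt e\,a)$. Therefore
$$\frac d{da}\log\Big(b(a)\tan\frac{\pi a}2\Big)\ge\frac\pi{\sin\pi a}-\frac2{\sqrt e\,a}.$$
For $3/8\le a<1$ the right side is positive, because $\sin(\pi a)/(\pi a)<0.79<\sqrt e/2$.

If $a_S\ge3/8$, it follows that $\Psi'$ vanishes at most once in $(a_S,1)$, and can change sign only from positive to negative. The minimum of $\Psi$ is then attained only at endpoints. This gives:

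**Proposition 6.1 (Exact threshold on the circle).** *In the setting of Proposition 4.3, let $d=1$ and let $S$ be an arc with $3/8\le a_S<1$. Then*
$$\kappa_c=\frac{J(a_S)-J(1)}{-\log\sin(\pi a_S/2)}.$$
*The measure $\hat\mu^{(n)}$ converges in probability to $\rho^*\sigma$ if $\kappa<\kappa_c$, and to $\rho_S\sigma$ if $\kappa>\kappa_c$. The limiting fraction of units outside $S$ jumps from $(1-a_S)\,b(1)$ to zero.*

For example, let $S$ be a half circle. Jensen's inequality and the uniform trial density give
$$0\le J(a)+\log a\le\frac a2\int w^2d\sigma .$$
Hence $\kappa_c\to2$ as the amplitude of $w$ tends to zero. When $k$ is limited by the data, $\kappa=\lim P^2/(2n)$. For a weak target the transition therefore occurs near
$$P=2\sqrt n .$$
With fewer data, about half of the units lie on the unused half of the circle. With more data, only a vanishing fraction does.

## 7. Concluding remarks

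For the positions of the units, the prediction of [RV] holds far beyond the temperatures for which it was made, with no correction at all for $\kappa<\kappa_c$. It then fails discontinuously. The cause is the Gaussian volume of the weights that fit the target, which is exponentially larger when the units are confined. Confinement removes unused features although the prior contains no sparsity penalty.

A large ratio of parameters to data is thus not enough to justify an infinite-width description. For the networks and localized targets studied here, fitted at low temperature, the width must exceed a constant times $P^{1+1/d}$.

Our results concern equilibrium in fixed dimension, and they do not bound the time that training needs to reach it. They do not cover $\kappa=\infty$ or $\beta=\infty$. For $d\ge2$ we have not determined whether the complement of $S$ empties completely at finite $\kappa$. Finally, the proof uses the rapid decay of $s_j$, so it does not locate the end of the maximum entropy regime for units of finite smoothness such as the ReLU.

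## References

[Ah] L. V. Ahlfors, *Conformal Invariants*, McGraw-Hill, 1973.

[AW] M. Aoyagi, S. Watanabe, Resolution of singularities and the generalization error with Bayesian estimation for layered neural network, *IEICE Trans.* J88-D-II (2005).

[BB] R. Berman, S. Boucksom, Growth of balls of holomorphic sections and energy at equilibrium, *Invent. Math.* 181 (2010).

[Be] R. Berman, Statistical mechanics of interpolation nodes, pluripotential theory and complex geometry, arXiv:1810.06939.

[BG] Yu. Brudnyi, M. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* 7 (1973).

[CB] L. Chizat, F. Bach, On the global convergence of gradient descent for over-parameterized models using optimal transport, *NeurIPS* (2018).

[CG] P. Cattiaux, N. Gozlan, Deviations bounds and conditional principles for thin sets, arXiv:math/0510257.

[CM] A. Cohen, G. Migliorati, Optimal weighted least-squares methods, *SMAI J. Comput. Math.* 3 (2017).

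[CNZ] S. Chewi, A. Nitanda, M. S. Zhang, Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy, arXiv:2409.10440.

[DX] F. Dai, Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[DZ] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[FP] N. Filonov, A. Pushnitski, Spectral asymptotics of Pauli operators and orthogonal polynomials in complex domains, *Comm. Math. Phys.* 264 (2006).

[Le] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, AMS, 1964.

[LS] Q. Li, H. Sompolinsky, Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization, *Phys. Rev. X* 11 (2021).

[Ma] D. J. C. MacKay, Bayesian interpolation, *Neural Comput.* 4 (1992).

[MMN] S. Mei, A. Montanari, P.-M. Nguyen, A mean field view of the landscape of two-layer neural networks, *PNAS* 115 (2018).

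[Ni] A. Nitanda, Improved particle approximation error for mean field neural networks, *NeurIPS* (2024).

[Pa] R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, P. Rotondo, A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit, *Nat. Mach. Intell.* 5 (2023).

[PTZ] K. Papagiannouli, D. Trevisan, G. P. Zitto, Beyond NNGP: large deviations and feature learning in Bayesian neural networks, arXiv:2602.22925.

[RV] G. M. Rotskoff, E. Vanden-Eijnden, Trainability and accuracy of neural networks: an interacting particle system approach, arXiv:1805.00915.

[ST] H. Stahl, V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.

[TF] Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks, arXiv:2612.35680.

[Tr] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

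[VH] D. Vaintrob, K. Hänni, Width-robust learnability in mean-field Bayesian neural networks, arXiv:2607.05735.

[Wa] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.
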